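\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Mean Field Convergence for Endogenous Reinsurance
Pricing: Continuity in the Number of Insurers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
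Hu and Kong introduced a Stackelberg game in which one reinsurer sets a common
premium for heterogeneous insurers with exponential utility and relative
performance concerns. For constant controls, a compact type space, and weakly
convergent empirical type distributions, they proved that every weak limit point
of the finite-player equilibrium type-control distributions comes from a
Stackelberg mean field equilibrium. That equilibrium need not be unique.

We give a short, self-contained proof under the same assumptions. One derivative
computation determines both retention and investment, for finite and infinite
populations alike, through the zero of a strictly increasing scalar function. The
sign of this function shows that the insurers' response is jointly continuous in
the premium and the population size, including at infinity. The theorem then
follows by passing to the limit in the reinsurer's optimality inequality. No
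uniform contraction constant or error estimate for the fixed points is needed,
and the uniform convergence results that precede the theorem in the original
proof become corollaries.
\end{abstract}

\begin{keyword}
Reinsurance pricing \sep Stackelberg mean field game \sep Relative performance
\sep Large-population limit
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A reinsurer that quotes one premium to a whole market must predict how much risk
the market will cede. When insurers measure themselves against their competitors,
this prediction is itself an equilibrium problem. A mean field model makes the
problem easier by replacing the insurers with a continuum. To justify the
replacement, one has to show that both the insurers' response and the
reinsurer's choice of premium are stable in the large-population limit.

For games without a leader, this question has a long history. Green \cite{Green}
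and Housman \cite{Housman} place finite and continuum games in a common space and
study the continuity of the Nash correspondence on it. For aggregative games,
Paccagnan et al.\ \cite{Paccagnan} bound the distance between Nash and Wardrop
equilibria. Under relative performance concerns, explicit finite-player and mean
field equilibria are obtained by Lacker and Zariphopoulou \cite{LZ} for
investors, and by Bo, Wang and Zhou \cite{BWZ} for insurers.

A leader adds an optimization over the followers' equilibria. The stability of
one-leader, one-follower games under perturbation is examined in \cite{CCM}, and
large-population limits of dynamic Stackelberg games are studied in
\cite{Djete,BHWY}.

The work closest to ours is that of Hu and Kong \cite{HK}, to whom the model, the
equilibrium formulas, and the theorem below are due. Their convergence theorem
\cite[Theorem~4.8]{HK} concerns constant controls, a compact type space, and
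weakly convergent empirical type distributions. They first solve the
finite-player and mean field games separately. They then establish uniform
convergence of the fixed-point maps, transfer it to the fixed points through a
contraction constant independent of the population size, and treat in turn the
retentions, the investments, the type-control distributions, the leader's
objective, and its maximizers. We know of no other proof. Their sequel
\cite{HK2} allows class-specific premiums and again proceeds through uniform
convergence of responses and objectives. We do not treat that extension.

This note proves the theorem of \cite{HK}, under the same assumptions, by
regarding the population size $N$ as a point of the compact space
$\{2,3,\dots,\infty\}$. The argument has three steps. First, we write an
insurer's first-order condition in terms of the average exposure of the whole
population, including that insurer. One calculation then covers both controls and
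both games, and it identifies each equilibrium exposure as the zero of a strictly
increasing function. Second, such a zero lies below a given level exactly when
the function is positive at that level. This is an open condition on $N$ and the
premium, so the follower equilibrium is jointly continuous in the two. This
observation replaces the chain of uniform estimates. Third, we pass to the limit
in the leader's optimality inequality.

The individual devices are classical. The first is the backward reply of
aggregative game theory \cite{Selten,AJ}. The second is the usual consistency
argument for monotone estimating equations \cite[Lemma~5.10]{vdV}. The third is
the argument behind Berge's maximum theorem \cite{Berge}, and it also appears in
\cite{HK}. Our contribution is to combine them, in the spirit of
\cite{Green,Housman}, into a short proof for this model. None of the cited
results is used as an input.

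Section~\ref{sec:games} formulates and solves the two games together.
Section~\ref{sec:convergence} contains the continuity statement and the
convergence theorem, and Section~\ref{sec:conclusion} concludes. The propositions
and the theorem are proved in the two appendices.

\section{Finite-Player and Mean Field Stackelberg Games}
\label{sec:games}

\subsection{Model Formulation and Equilibrium Concepts}

We recall the model of \cite{HK}. An insurer has a type
\[
z=(x,\eta,a,\gamma,\theta,v^0,v,\mu,\sigma^0,\sigma)
\]
in a compact set $\cZ\subset\RR^{10}$ on which
$\eta,a,\gamma,v^0,v,\sigma^0,\sigma>0$ and $\theta\in[0,1]$. The first five
coordinates are initial wealth, safety loading, expected claim rate, risk
tolerance, and the weight on relative performance. The pairs $(v^0,v)$ and
$(\sigma^0,\sigma)$ are the common and idiosyncratic volatilities of claims and
of the risky asset, and $\mu$ is the excess return. Inside integrals, these
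letters denote coordinate functions on $\cZ$.

All controls are constant in time, and the horizon is $T>0$. The reinsurer
announces a premium $p\ge0$ and an investment $\pi^L\in\RR$. An insurer that
chooses a retention $q\in[0,1]$ and an investment $\pi\in\RR$ has terminal wealth
\begin{equation}
\label{eq:wealth}
X_T=x+T\big(\eta a-(1-q)(p-a)+\pi\mu\big)
+q\,(v^0W^0_T+vW_T)+\pi\,(\sigma^0B^0_T+\sigma B_T).
\end{equation}
The Brownian motions $W^0,B^0$ are common to the market, each insurer has its own
pair $W,B$, and the reinsurer has its own $B^L$. All are standard and mutually
independent. Given a benchmark $\overline X_T$, the insurer maximizes
\begin{equation}
\label{eq:utility}
\E\big[-\exp\big(-(X_T-\theta\overline X_T)/\gamma\big)\big].
\end{equation}
The reinsurer maximizes $\E[-\exp(-X^L_T/\gamma^L)]$, where
\[
X^L_T=x^L+Y_T+\pi^L\big(T\mu^L+\sigma^{L,0}B^0_T+\sigma^LB^L_T\big),
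\qquad \gamma^L,\sigma^{L,0},\sigma^L>0,
\]
and $Y_T$ is its surplus from ceded business. The two games differ in
$\overline X_T$ and $Y_T$.

In the \emph{finite-player game} there are $N\ge2$ insurers, with types
$\zeta^{1,N},\dots,\zeta^{N,N}\in\cZ$ and empirical distribution
$\m^N=\frac1N\sum_i\delta_{\zeta^{i,N}}$. Marking the quantities of insurer $i$
by a superscript, we set
\[
\overline X_T=\frac1N\sum_{i=1}^NX^i_T,\qquad
Y_T=\frac1N\sum_{i=1}^N(1-q^i)\big(T(p-a^i)+v^{i,0}W^0_T+v^iW^i_T\big).
\]

In the \emph{mean field game}, a representative insurer has a random type $\zeta$
with law $\m$ on $\cZ$, independent of the Brownian motions. A control $(q,\pi)$
is admissible if it is $\sigma(\zeta)$-measurable, $q\in[0,1]$ a.s., and
$\E[\pi^2]<\infty$. With $\mathcal F^0_T$ the $\sigma$-field generated by
$(W^0,B^0)$ up to time $T$, such a control generates
\[
\overline X_T=\E[X_T\mid\mathcal F^0_T],\qquad
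Y_T=T\,\E[(1-q)(p-a)]+\E[(1-q)v^0]\,W^0_T.
\]

\begin{definition}[Constant equilibria]
For finite $N$, a \emph{follower equilibrium} at premium $p$ is a Nash
equilibrium of \eqref{eq:utility} in constant controls. In the mean field game,
it is an admissible control that maximizes \eqref{eq:utility} when the benchmark
it generates is held fixed. A \emph{Stackelberg equilibrium} is a pair
$(p,\pi^L)$ together with a follower equilibrium at $p$, such that $(p,\pi^L)$
maximizes the reinsurer's utility when each premium is answered by its follower
equilibrium. It is called a \emph{Stackelberg--Nash equilibrium} for finite $N$
and a \emph{Stackelberg mean field equilibrium} otherwise.
\end{definition}

From now on we label the mean field game by $N=\infty$, and we write
\[
\Nb:=\{2,3,\dots\}\cup\{\infty\},\qquad \m^\infty:=\m,\qquad 1/\infty:=0.
\]

\subsection{Follower Equilibrium Response}

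Retention and investment enter \eqref{eq:wealth} in the same way. Each is a
control $u$ in a closed interval $K$, with a return $r$, a common volatility $c$,
and an idiosyncratic volatility $s$:
\begin{equation}
\label{eq:cases}
(u,K,r,c,s)=(q,\,[0,1],\,p-a,\,v^0,\,v)
\qquad\text{or}\qquad
(u,K,r,c,s)=(\pi,\,\RR,\,\mu,\,\sigma^0,\,\sigma).
\end{equation}
We call the population average of $cu$ the \emph{exposure} of the control. In
either case, let $\Pi_K$ be the projection onto $K$, and define for $y\in\RR$
\begin{equation}
\label{eq:RG}
R(z,N,p,y):=\Pi_K\Big(\frac{\gamma r+\theta c\,y}{c^2+(1-\theta/N)s^2}\Big),
\qquad
G(N,p,y):=y-\int_{\cZ}c\,R(z,N,p,y)\,\m^N(dz).
\end{equation}

\begin{proposition}[Follower equilibrium]
\label{prop:follower}
Let $N\in\Nb$ and $p\ge0$. In both cases of \eqref{eq:cases}, the function
$G(N,p,\cdot)$ is strictly increasing and has exactly one zero $\widehat y(N,p)$.
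There is exactly one follower equilibrium at $p$, up to null sets if $N=\infty$.
In it, an insurer of type $z$ chooses $u=R(z,N,p,\widehat y(N,p))$, and the
exposure is $\widehat y(N,p)$.
\end{proposition}

\begin{proof}
See \ref{app:follower}.
\end{proof}

As in \cite{HK}, we denote the equilibrium retention and its exposure by
$\widehat q^N(z;p)$ and $\widehat V^N(p)$. The equilibrium investment and its
exposure do not depend on $p$, and we denote them by $\widehat\pi^N(z)$ and
$\widehat\Sigma^N$.

\subsection{Leader's Optimization Problem}

With $\widehat q=\widehat q^N(\cdot\,;p)$, define the reduced premium objective
for $N\in\Nb$ by
\begin{equation}
\label{eq:J}
\cJ^N(p):=\int(1-\widehat q)(p-a)\,d\m^N
-\frac1{2\gamma^L}\Big[\Big(\int(1-\widehat q)v^0\,d\m^N\Big)^2
+\frac1N\int(1-\widehat q)^2v^2\,d\m^N\Big].
\end{equation}
Fix any numbers $\underline p,\bar p$ such that
\begin{equation}
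\label{eq:interval}
0\le\underline p\le\min_{\cZ}a,\qquad
\bar p\ge\max_{\cZ}\Big(a+\frac{(v^0)^2+v^2}{\gamma}\Big).
\end{equation}
The endpoints used in \cite[Section~4.1]{HK} are one such choice. Set
\[
\cP^{N,*}:=\underset{p\in[\underline p,\bar p]}{\arg\max}\ \cJ^N(p),\qquad
\pi^{L,*}:=\frac{\gamma^L\mu^L}{(\sigma^{L,0})^2+(\sigma^L)^2}.
\]

\begin{proposition}[Stackelberg equilibria]
\label{prop:leader}
Let $N\in\Nb$. A pair $(p,\pi^L)$, with its follower equilibrium, is a
Stackelberg equilibrium if and only if $\pi^L=\pi^{L,*}$ and
$\min\{p,\bar p\}\in\cP^{N,*}$. The premiums $p$ and $\min\{p,\bar p\}$ have the
same follower equilibrium.
\end{proposition}

\begin{proof}
See \ref{app:leader}.
\end{proof}

\section{Convergence to the Mean Field Game}
\label{sec:convergence}

\subsection{Setup}

\begin{assumption}
\label{ass}
The types lie in the compact set $\cZ$ of Section~\ref{sec:games}, and
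$\m^N\Rightarrow\m$ as $N\to\infty$.
\end{assumption}

This is equivalent to \cite[Assumption~4.1]{HK}, because the coordinate bounds
listed there follow from compactness. We give $\Nb$ the metric $|1/N-1/M|$. Then
$\Nb$ is compact and every finite $N$ is isolated, so the assumption says that
$N\mapsto\m^N$ is weakly continuous on $\Nb$.

Let $\cT:=\Nb\times[0,\infty)$. For $(N,p)\in\cT$, let $\Lambda^N_p$ be the image
of $\m^N$ under the map
\[
z\longmapsto\big(z,\widehat q^N(z;p),\widehat\pi^N(z)\big).
\]
For finite $N$, this is the empirical distribution of the insurers' types and
equilibrium controls at premium $p$. For $N=\infty$, it is the joint law of the
representative insurer's type and equilibrium controls.

\subsection{Continuity in the Population Size and the Premium}

\begin{proposition}[Joint continuity]
\label{prop:continuity}
Under Assumption~\ref{ass}, the controls $\widehat q^N(z;p)$ and
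$\widehat\pi^N(z)$ are continuous in $(z,N,p)\in\cZ\times\cT$. The quantities
$\widehat V^N(p)$, $\widehat\Sigma^N$, and $\cJ^N(p)$ are continuous in
$(N,p)\in\cT$, and so is $\Lambda^N_p$ for the topology of weak convergence.
\end{proposition}

\begin{proof}
See \ref{app:continuity}.
\end{proof}

In particular, every $\cP^{N,*}$ is nonempty, so Stackelberg equilibria exist for
every $N\in\Nb$.

\subsection{Convergence of Stackelberg Equilibria}

We can now state the theorem of Hu and Kong \cite[Theorem~4.8]{HK}.

\begin{theorem}[Limits of equilibrium type-control distributions]
\label{thm:main}
Let Assumption~\ref{ass} hold. For each finite $N$, choose $p^{N,*}\in\cP^{N,*}$,
and let
\[
q^{i,N,*}:=\widehat q^N(\zeta^{i,N};p^{N,*}),\qquad
\pi^{i,N,*}:=\widehat\pi^N(\zeta^{i,N}).
\]
If, along some strictly increasing sequence $(N_k)$,
\[
\frac1{N_k}\sum_{i=1}^{N_k}
\delta_{(\zeta^{i,N_k},\,q^{i,N_k,*},\,\pi^{i,N_k,*})}\Rightarrow\Lambda
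\]
for a probability measure $\Lambda$ on $\cZ\times[0,1]\times\RR$, then
\[
\Lambda=\mathcal L\big(\zeta,\widehat q^\infty(\zeta;p^{\infty,*}),
\widehat\pi^\infty(\zeta)\big)
\quad\text{for some }p^{\infty,*}\in\cP^{\infty,*}.
\]
Consequently, for any sequence of constant Stackelberg--Nash equilibria, each
weak limit point of the empirical type-control distributions is the type-control
law of a constant Stackelberg mean field equilibrium.
\end{theorem}

\begin{proof}
See \ref{app:main}.
\end{proof}

The other convergence statements of \cite[Section~4]{HK} require no further
estimates. Their Proposition~4.4 is the continuity of $\Lambda^N_p$ at
$N=\infty$, and the rest are collected below.

\begin{corollary}
\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] As $N\to\infty$, the quantities $\widehat V^N$, $\widehat\Sigma^N$,
$\widehat q^N$, $\widehat\pi^N$, and $\cJ^N$ converge to their values at
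$N=\infty$, uniformly in $(z,p)\in\cZ\times[\underline p,\bar p]$.
\item[(ii)] If $p^{N,*}\in\cP^{N,*}$ for each finite $N$, then every subsequence
has a further subsequence along which $p^{N,*}\to p^{\infty,*}$ and
$\Lambda^N_{p^{N,*}}\Rightarrow\Lambda^\infty_{p^{\infty,*}}$ for some
$p^{\infty,*}\in\cP^{\infty,*}$. If $\cP^{\infty,*}$ is a singleton, the full
sequences converge.
\item[(iii)] $\sup_{p\in\cP^{N,*}}\operatorname{dist}(p,\cP^{\infty,*})\to0$ as
$N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The functions in (i) are continuous on the compact space
$\cZ\times\Nb\times[\underline p,\bar p]$, hence uniformly continuous, and $N$ is
at distance $1/N$ from $\infty$. The first claim of (ii) is \eqref{eq:limit}. If
$\cP^{\infty,*}$ is a singleton, all these subsequences have the same limits,
which gives the second claim. If (iii) failed, some choice of optimal premiums
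would stay a fixed distance from $\cP^{\infty,*}$ along a subsequence,
contradicting (ii).
\end{proof}

\begin{remark}
In \cite{HK}, the theorem rests on Lemma~C and Propositions~4.2--4.6, together
with the separate analyses of the two games. Proposition~\ref{prop:continuity}
replaces Lemma~C, Propositions~4.2--4.5, and the continuity assertions of
Propositions~2.6 and~3.5 there. Its proof opens with a sequential counterpart of
Lemma~C. The main saving is the sign test \eqref{eq:sign}, which examines $G$ at
one fixed level $y$ at a time. It requires neither uniform convergence of the
fixed-point maps nor a slope bound that is uniform in $N$. The last step, which
passes to the limit in the optimality inequality, is the same as in \cite{HK}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For constant controls, a compact type space, and weakly convergent type
distributions, the convergence theorem of \cite{HK} follows from one fact: the
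follower equilibrium is continuous in the population size and the premium. That
fact holds because each exposure is the zero of a strictly increasing scalar
function that depends continuously on both.

The sign test uses the order of the real line, so coupled vector-valued exposures
would need a different argument. The proof gives no rate of convergence. Like the
original proof, it does not decide which mean field equilibrium is approached
when there are several.

\appendix

\section{Proofs in Section~\ref{sec:games}}

\subsection{Proof of Proposition~\ref{prop:follower}}
\label{app:follower}

Write $\kappa:=1-\theta/N\in[\frac12,1]$. For a Gaussian variable $\xi$, the
utility $\E[-e^{-\xi/\gamma}]$ is a strictly increasing function of the certainty
equivalent $\E\xi-\operatorname{Var}(\xi)/(2\gamma)$.

Let $N$ be finite, fix one insurer, and take $\xi=X_T-\theta\overline X_T$. Each
of the insurer's two controls $u$, with exposure $y$, enters $\xi$ in three
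places. It contributes $T\kappa ru$ to the mean. The corresponding common noise
has coefficient $cu-\theta y$, and the insurer's own noise has coefficient
$\kappa su$. Up to terms that the insurer does not control, the certainty
equivalent is therefore $T$ times the sum, over the two controls, of
\[
h(u)=\kappa ru-\frac1{2\gamma}\big[(cu-\theta y)^2+\kappa^2s^2u^2\big].
\]
When the other insurers' controls are fixed, $y$ is affine in $u$ with slope
$c/N$, so $cu-\theta y$ has slope $\kappa c$. Thus $h$ is strictly concave, and
\[
h'(u)=\frac\kappa\gamma\big[\gamma r+\theta cy-(c^2+\kappa s^2)u\big].
\]
This is a positive multiple of $I-u$, where $I$ is the fraction in
\eqref{eq:RG}. Hence $u\in K$ is optimal if and only if $(I-u)(u'-u)\le0$ for all
$u'\in K$, that is, if and only if
\begin{equation}
\label{eq:foc}
u=R(z,N,p,y).
\end{equation}

For $N=\infty$, an admissible control generates the benchmark
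\[
\overline X_T=\text{const}+\E[v^0q]\,W^0_T+\E[\sigma^0\pi]\,B^0_T.
\]
Hold this benchmark fixed and condition on $\zeta=z$. The same computation
applies, with $\kappa=1$ and with $y$ not depending on $u$. The unique typewise
maximizer \eqref{eq:foc} is continuous and bounded in $z$, so it is admissible
and has finite expected utility. An admissible control is therefore optimal if
and only if it satisfies \eqref{eq:foc} a.s.

In both games, then, the follower equilibria are the profiles in which each
control has the form \eqref{eq:foc} with $y$ equal to its exposure. The latter
condition reads $G(N,p,y)=0$. Since $\Pi_K$ is nondecreasing and $1$-Lipschitz,
for $y<y'$ we have
\[
1\ \ge\ \frac{G(N,p,y')-G(N,p,y)}{y'-y}
\ \ge\ 1-\int\frac{\theta c^2}{c^2+\kappa s^2}\,d\m^N\ >\ 0,
\]
where the last inequality holds because the integrand is everywhere less than
one. So $G(N,p,\cdot)$ is a continuous, strictly increasing bijection of $\RR$,
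and it has exactly one zero. \qed

\subsection{Proof of Proposition~\ref{prop:leader}}
\label{app:leader}

Under the follower equilibrium at $p$, the wealth $X^L_T$ is Gaussian, with
certainty equivalent
\[
x^L+T\cJ^N(p)
+T\Big[\mu^L\pi^L-\frac{(\sigma^{L,0})^2+(\sigma^L)^2}{2\gamma^L}(\pi^L)^2\Big].
\]
The bracket has the unique maximizer $\pi^{L,*}$, so it remains to maximize
$\cJ^N$ over $[0,\infty)$. Consider \eqref{eq:RG} for the retention, and recall
\eqref{eq:interval}.

If $p\le\underline p$, then $R(\cdot,N,p,0)=0$, so $\widehat V^N(p)=0$ and
$\widehat q^N(\cdot\,;p)=0$. On this range $\cJ^N(p)$ equals $p$ plus a constant,
and no $p<\underline p$ is optimal. If $p\ge\bar p$, then the fraction in
\eqref{eq:RG} is at least one at $y=\widehat V^N(p)\ge0$. Hence
$\widehat q^N(\cdot\,;p)=1$ and $\cJ^N(p)=0$, so $p$ and $\bar p$ give the same
follower equilibrium and the same value. \qed

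\section{Proofs in Section~\ref{sec:convergence}}

\subsection{Proof of Proposition~\ref{prop:continuity}}
\label{app:continuity}

If $f$ is continuous on $\cZ\times\cT$, then
\begin{equation}
\label{eq:integral}
(N,p)\longmapsto\int_{\cZ}f(z,N,p)\,\m^N(dz)\quad\text{is continuous on }\cT.
\end{equation}
Indeed, if $(N_k,p_k)\to(N,p)$, then $\m^{N_k}\Rightarrow\m^N$, and
$f(\cdot,N_k,p_k)\to f(\cdot,N,p)$ uniformly because $\cZ$ is compact.

Take either case of \eqref{eq:cases}. The function $R$ is continuous on
$\cZ\times\cT\times\RR$, so by \eqref{eq:integral} the function
$G(\cdot,\cdot,y)$ is continuous on $\cT$ for each fixed $y$. Because $G$ is
strictly increasing in $y$ and vanishes at $\widehat y$, we have, as subsets of
$\cT$,
\begin{equation}
\label{eq:sign}
\{\widehat y<y\}=\{G(\cdot,\cdot,y)>0\},\qquad
\{\widehat y>y\}=\{G(\cdot,\cdot,y)<0\}.
\end{equation}
These sets are open for every $y\in\RR$, so $\widehat y$ is continuous. It
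follows that both equilibrium controls $R(z,N,p,\widehat y(N,p))$ are continuous
on $\cZ\times\cT$.

Applying \eqref{eq:integral} to the three integrands in \eqref{eq:J} gives the
continuity of $\cJ^N(p)$. Applying it to
$\Phi(z,\widehat q^N(z;p),\widehat\pi^N(z))$, for bounded continuous $\Phi$,
gives the weak continuity of $\Lambda^N_p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $(N_k)$ be any strictly increasing sequence. After passing to a subsequence,
$p_k:=p^{N_k,*}$ converges to some $p^{\infty,*}\in[\underline p,\bar p]$. By
Proposition~\ref{prop:continuity}, for every $p\in[\underline p,\bar p]$,
\[
\cJ^\infty(p^{\infty,*})=\lim_k\cJ^{N_k}(p_k)
\ \ge\ \lim_k\cJ^{N_k}(p)=\cJ^\infty(p).
\]
Together with the continuity of $\Lambda^N_p$, this gives
\begin{equation}
\label{eq:limit}
p_k\to p^{\infty,*}\in\cP^{\infty,*},\qquad
\Lambda^{N_k}_{p_k}\Rightarrow\Lambda^\infty_{p^{\infty,*}}.
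\end{equation}
The empirical measures in the theorem are the $\Lambda^{N_k}_{p_k}$, and weak
limits are unique, so $\Lambda=\Lambda^\infty_{p^{\infty,*}}$.

Finally, by Proposition~\ref{prop:leader}, the followers' controls in any
Stackelberg--Nash equilibrium are those of some premium in $\cP^{N,*}$, and every
premium in $\cP^{\infty,*}$ defines a Stackelberg mean field equilibrium. This
proves the last assertion. \qed

\begin{thebibliography}{99}

\bibitem{AJ}
D.~Acemoglu and M.~K. Jensen.
Aggregate comparative statics.
\emph{Games and Economic Behavior}, 81:27--49, 2013.

\bibitem{BHWY}
A.~Bensoussan, Z.~Huang, S.~Wang, and S.~C.~P. Yam.
On convergence rates of general $N$-player Stackelberg games to their mean field
limits. arXiv:2510.02380, 2025.

\bibitem{Berge}
C.~Berge.
\emph{Topological Spaces}. Macmillan, New York, 1963.

\bibitem{BWZ}
L.~Bo, S.~Wang, and C.~Zhou.
A mean field game approach to optimal investment and risk control for competitive
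insurers. \emph{Insurance: Mathematics and Economics}, 116:202--217, 2024.

\bibitem{CCM}
F.~Caruso, M.~C. Ceparano, and J.~Morgan.
Asymptotic behavior of subgame perfect Nash equilibria in Stackelberg games.
CSEF Working Paper 661, 2022.

\bibitem{Djete}
M.~F. Djete.
Stackelberg mean field games: convergence and existence results to the problem of
Principal with multiple Agents in competition. arXiv:2309.00640, 2023.

\bibitem{Green}
E.~J. Green.
Continuum and finite-player noncooperative models of competition.
\emph{Econometrica}, 52(4):975--994, 1984.

\bibitem{Housman}
D.~Housman.
Infinite player noncooperative games and the continuity of the Nash equilibrium
correspondence. \emph{Mathematics of Operations Research}, 13(3):488--496, 1988.

\bibitem{HK}
R.~Hu and B.~Kong.
Endogenous reinsurance pricing in large competitive insurance markets:
Finite-player and mean field analysis. arXiv:2606.27150, 2026.

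\bibitem{HK2}
R.~Hu and B.~Kong.
Optimal reinsurance premium differentiation with endogenous classification among
competing insurers. arXiv:2612.04902, 2026.

\bibitem{LZ}
D.~Lacker and T.~Zariphopoulou.
Mean field and $n$-agent games for optimal investment under relative performance
criteria. \emph{Mathematical Finance}, 29(4):1003--1038, 2019.

\bibitem{Paccagnan}
D.~Paccagnan, B.~Gentile, F.~Parise, M.~Kamgarpour, and J.~Lygeros.
Nash and Wardrop equilibria in aggregative games with coupling constraints.
arXiv:1702.08789, 2017.

\bibitem{Selten}
R.~Selten.
\emph{Preispolitik der Mehrproduktenunternehmung in der statischen Theorie}.
Springer, Berlin, 1970.

\bibitem{vdV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
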